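# No Proximal-Oracle Algorithm Converges on All Solvable Convex Problems, and What Can Replace Slater's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convergence proofs for proximal primal-dual algorithms usually assume Slater's condition. This paper asks what any algorithm needs. We study finite-dimensional convex problems min f(x) + g(x), Ax = b, and randomized algorithms that access g through exact proximal and local queries. No such algorithm converges to a solution, with probability at least 3/4, on every problem that has one. This holds even for linear costs, compact feasible sets and C^∞ data in dimension four. Two exact criteria follow. A class of problems defined by bounds on the sensitivity of the optimal value admits a convergent algorithm if and only if those bounds have a common asymptotic majorant tending to zero. The convex programs with data in a Denjoy–Carleman class admit one if and only if the class is quasianalytic. In both cases, whenever some algorithm works, so does a smooth time-varying flow with derivative feedback. In particular, one such flow converges on all solvable semialgebraic convex problems, whatever their duality gap. The results extend to distributed optimization over connected undirected graphs.**

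***Index Terms*— Nonsmooth convex optimization, constraint qualification, proximal operator, derivative feedback, impossibility theorem, distributed optimization.**

## I. Introduction

Proximal operators make it possible to solve nonsmooth convex problems by ordinary differential equations. Zeng and Chen [1] combined a proximal step with derivative feedback and obtained a *smooth* algorithm, meaning one with a locally Lipschitz vector field. It converges to a solution under Slater's condition, which supplies the Lagrange multiplier in their Lyapunov function.

Slater's condition can fail in semidefinite programming, and it fails by construction in bilevel optimization. In a network it concerns the intersection of private sets, so no agent can check it alone. One would like to assume only that a solution exists. Indeed, the assumptions for the distributed problem in [1, Section IV] include no constraint qualification, although the theorem invoked there needs one.

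Several methods have been analyzed without multipliers. Under strong duality, Douglas–Rachford splitting and ADMM become approximately feasible and approximately optimal [2]. If the solution set is bounded and the cost is bounded below, the averaged primal-dual hybrid gradient iterates cluster only at solutions [3]. Infeasible problems are treated in [4], [5]. In bilevel optimization, one can approach a bounded solution set [6], or converge under a condition linking the penalty schedule to the geometry of the problem [7]. On the negative side, there are counterexamples for particular methods [8] and finite-time lower bounds [9]. Neither kind excludes an algorithm that converges eventually on every instance.

This paper determines when such an algorithm exists. The algorithms considered know the smooth cost and the linear constraint, and access the nonsmooth term by proximal and local queries. Success means convergence with probability at least 3/4. There are three contributions.

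Firstly, no such algorithm converges on all solvable convex problems. When unbounded solution sets are allowed, none can always approach the solution set, or even find the optimal value in the limit (Theorems 4.1 and 4.4). An algorithm that is continuous in the right-hand side of the constraint fails on one explicit convex body, even with full knowledge of that body (Theorem 4.5).

Secondly, we give two necessary and sufficient conditions for a convergent algorithm to exist. One covers all classes defined by sensitivity bounds on the optimal value (Theorem 4.2). The other covers the Denjoy–Carleman scale of smoothness of the data, where the threshold is quasianalyticity (Theorem 4.3).

Finally, a regularized form of the flow of [1] attains both criteria (Theorem 3.1), and it can be run over a connected undirected network with a common clock (Corollary 5.1).

The impossibility results and the two criteria are, to our knowledge, new. Their proofs combine the resisting oracle of [10] with the kind of diagonal argument used for identification in the limit [11] and for the solvability complexity index [12]. Baire classes were connected with regularization in [13]. The sufficiency part adapts classical iterative regularization [14], [15] to the Lyapunov function of [1].

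Section II collects preliminaries. Section III describes the problem and analyzes the regularized flow. Section IV proves the impossibility results and the two criteria. Section V treats networks, and Section VI concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $I_K$ for the indicator function of a set $K$, $\operatorname{epi}h$ for the epigraph of $h$, and $a_+=\max\{a,0\}$. Standard convex analysis [16] is used freely. For a proper closed convex function $g$, the proximal operator is nonexpansive and satisfies

$$y=\operatorname{prox}_g(v)\iff v-y\in\partial g(y).\tag{1}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. For functions of $s$, the notation $O(\cdot)$ refers to $s\downarrow0$. The ratio $\omega(s)/s$ is nonincreasing, so $s=O(\omega)$. The function $\sqrt\omega$ is a modulus that is not $O(\omega)$. Thus no modulus dominates all others, but countable families can be dominated.

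*Lemma 2.1:* Let $\varphi_1,\varphi_2,\dots$ be nonnegative functions that tend to zero as $s\downarrow0$. Then there is a modulus $\bar\omega$ with $\varphi_j=O(\bar\omega)$ for every $j$.

*Proof:* Choose $s_k$ strictly decreasing to zero so that $\varphi_j\le2^{-k}$ on $(0,s_k]$ for $j\le k$. Set $\bar\omega(s)=\sum_{k\ge1}2^{-k}\min\{1,s/s_{k+1}\}$. For $k\ge j$ we have $\bar\omega\ge2^{-k}\ge\varphi_j$ on $(s_{k+1},s_k]$. ■

Let $M=(M_k)_{k\ge0}$ satisfy $M_0=1$, with ratios $\kappa_k=M_k/M_{k-1}$ that are nondecreasing and at least one. The *Denjoy–Carleman class* $\mathcal C^M$ consists of the $C^\infty$ functions $h$ such that on each compact set, for some $c$,

$$|\partial^\alpha h|\le c^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.$$

It is closed under composition [17]. It is called *quasianalytic* if

$$\sum_{k\ge1}\frac1{k\kappa_k}=\infty.\tag{2}$$

The real-analytic class ($M_k=1$) is quasianalytic. The Gevrey classes ($M_k=(k!)^a$, $a>0$) are not. If (2) fails, then $\mathcal C^M$ contains *cutoff functions* [18, Sections 1.3–1.4]. These take values in $[0,1]$, equal one near a given compact set, and have compact support in a given neighborhood of that set.

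*Lemma 2.2:* Suppose (2) fails. Let $\mathcal E\subset\mathcal C^M$ be the Fréchet space of $C^\infty$ functions on $\mathbb R^3$ for which all the seminorms

$$\|h\|_j=\sup_{\|z\|\le j}\ \sup_\alpha\frac{j^{|\alpha|}|\partial^\alpha h(z)|}{|\alpha|!\,M_{|\alpha|}},\qquad j=1,2,\dots,$$

are finite. Then $\mathcal E$ is closed under products and contains cutoff functions. Moreover, there is a convex $C^\infty$ function $\phi$ on $\mathbb R$, with $\phi=0$ on $(-\infty,0]$ and $\phi'>0$ on $(0,\infty)$, such that $\phi\circ P\in\mathcal E$ for every polynomial $P$.

*Proof:* Since $M_iM_k\le M_{i+k}$, the Leibniz rule gives $\|h_1h_2\|_j\le\|h_1\|_{2j}\|h_2\|_{2j}$.

Because (2) fails, $\kappa_k\to\infty$. By dominated convergence there are integers $N_i$ with $\sum_k1/(k\kappa_{\max\{k,N_i\}})\le2^{-i}$. Define

$$1/\kappa_k'=\sum_{i\ge1}1/\kappa_{\max\{k,N_i\}}.$$

Then $\kappa'_k$ is nondecreasing and $\sum_k1/(k\kappa_k')\le1$, so $\kappa'_k\ge1$. Also $\kappa_k'/\kappa_k\to0$. The corresponding sequence $M'$ therefore satisfies $(M'_k/M_k)^{1/k}\to0$. Hence $\mathcal C^{M'}$ is not quasianalytic, and its members on $\mathbb R^3$ lie in $\mathcal E$.

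To obtain $\phi$, take a nonnegative function of one variable in $\mathcal C^{M'}$ whose support has least point $0$, and integrate it twice from $0$. ■

We also use two growth theorems for o-minimal structures. In the real field expanded by the restrictions to compact boxes of the functions of a quasianalytic class $\mathcal C^M$, every definable function of one variable is eventually bounded by a power [19]. This includes all semialgebraic functions. In the structure $\mathbb R_{\rm an,exp}$, every such function is eventually bounded by an iterated exponential [20].

*Lemma 2.3:* A modulus $\omega$ definable in a structure of the first kind is $O(s^a)$ for some $a>0$. A modulus definable in $\mathbb R_{\rm an,exp}$ is $O(1/\log_N(1/s))$ for some $N$, where $\log_N$ is the $N$-fold logarithm.

*Proof:* The modulus is strictly increasing near zero. Apply the growth theorems to $\tau\mapsto1/\omega^{-1}(1/\tau)$. ■

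## III. Optimization Algorithm Design

### A. Problem Description

The problem of interest is

$$\min_{x\in\mathbb R^q}F(x)=f(x)+g(x),\qquad Ax=b,\tag{3}$$

where $f$ is convex and twice continuously differentiable, $g:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $A\in\mathbb R^{m\times q}$. The problem is *solvable* if its optimal value $p^*$ is finite and attained. We then write $X^*$ for the solution set and $x^*$ for its element of least norm. The *sensitivity* of a solvable problem is

$$\delta(s)=p^*-\min\{F(x):\|x-x^*\|\le1,\ \|Ax-b\|\le s\},\qquad s\ge0.$$

*Lemma 3.1:* The sensitivity is a modulus or is identically zero, and

$$F(x)\ge p^*-(1+\|x-x^*\|)\,\delta(\|Ax-b\|)\quad\text{for all }x.\tag{4}$$

A Lagrange multiplier exists if and only if $\delta=O(s)$.

*Proof:* The function $\delta$ is nondecreasing with $\delta(0)=0$, and it is concave because the problem is convex. Compactness and lower semicontinuity show that it is finite and continuous at zero. Inequality (4) follows from the definition of $\delta$, applied at $x^*+(x-x^*)/(1+\|x-x^*\|)$, and convexity of $F$.

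A multiplier $\lambda^*$ gives $\delta(s)\le\|\lambda^*\|s$. Conversely, if $\delta(s)\le cs$ for small $s$, then $x^*$ is a local minimizer of $F+c\|A\cdot-b\|$. The subdifferential sum rule then gives a multiplier. ■

Slater's condition thus implies the strongest of a scale of sensitivity bounds. For a nonempty set $\Omega$ of moduli, let $\mathcal P(\Omega)$ be the class of solvable problems with $\delta=O(\omega)$ for some $\omega\in\Omega$. The implied constant may depend on the problem. The choice $\Omega=\{s\mapsto s\}$ gives the solvable problems with multipliers. The set of all moduli gives all solvable problems.

A second scale measures regularity of the data. Let $\mathcal Q(M)$ be the class of solvable problems in which $f\in\mathcal C^M$ and $g$ is the indicator function of a set $\{H_1\le0,\dots,H_l\le0\}$, with convex $H_i\in\mathcal C^M$.

*Definition 3.1:* An *algorithm* is given $f$, $A$, $b$ and a random seed. At step $k=1,2,\dots$ it does the following.

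1) It chooses $v_k\in\mathbb R^q$ and $\gamma_k>0$.
2) It receives $y_k=\operatorname{prox}_{\gamma_kg}(v_k)$ and the germs of $g$ at $v_k$ and $y_k$.
3) It reports an estimate $\hat x_k$.

Its choices are arbitrary functions of what it has received, measurable in the seed for each problem. It *solves* a problem if, with probability at least 3/4, $\hat x_k$ converges to a point of $X^*$. It *approaches* $X^*$ if, with probability at least 3/4, $\operatorname{dist}(\hat x_k,X^*)\to0$.

*Remark 3.1:* A germ determines the value, the subdifferential and all derivatives that exist. Memory, arithmetic and step sizes are unrestricted, and no rate or stopping rule is required. Global symbolic information about $g$, such as facial reduction uses, is outside this model. ♦

### B. Optimization Algorithm

A *schedule* is a nonincreasing function $\varepsilon$ on $[1,\infty)$ such that $\varepsilon(1)=1$, $\varepsilon(t)\to0$, and $\sqrt t\,\varepsilon(t)$ is nondecreasing. Put $\mu(t)=t^{-1/2}$. A schedule is locally Lipschitz, with $\mu\le\varepsilon\le1$ and $|\dot\varepsilon|\le\varepsilon/(2t)$ almost everywhere. Consider, for $t\ge1$,

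$$\dot x=\operatorname{prox}_g\big[x-\nabla f(x)-\varepsilon(t)x-A^{\rm T}\lambda\big]-x,\tag{5a}$$

$$\dot\lambda=A(x+\dot x)-b-\mu(t)\lambda.\tag{5b}$$

Deleting the terms in $\varepsilon$ and $\mu$ gives the flow of [1].

*Remark 3.2:* The flow (5) yields an algorithm in the sense of Definition 3.1. On any bounded set, a Lipschitz constant for its right-hand side is known without queries. Gronwall's inequality therefore bounds the error of an Euler polygon on $[1,j]$ in terms of computed data, and the bound tends to zero with the step size. For $j=1,2,\dots$, refine until the bound is below $1/j$, always reporting the last certified end point. The same applies to the flow of [1]. ♦

### C. Convergence Analysis

*Theorem 3.1:* Let problem (3) be solvable and let $\varepsilon$ be a schedule. In each of the following cases, every trajectory of (5) exists for all $t\ge1$ and has the stated behavior.

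(i) If $\delta(t^{-1/4})=o(\varepsilon(t))$ as $t\to\infty$, then $x(t)\to x^*$.

(ii) If $X^*$ is bounded, then $\operatorname{dist}(x(t),X^*)\to0$.

*Proof:* Let $\bar x(t)$ minimize $F(x)+\frac\varepsilon2\|x\|^2+\frac1{2\mu}\|Ax-b\|^2$. Put $\bar\lambda=(A\bar x-b)/\mu$ and $a=\sqrt\mu\,\|\bar\lambda\|$. Optimality and comparison with $x^*$ give

$$-\nabla f(\bar x)-\varepsilon\bar x-A^{\rm T}\bar\lambda\in\partial g(\bar x),\tag{6}$$

$$F(\bar x)-p^*+\tfrac\varepsilon2(\|\bar x\|^2-\|x^*\|^2)+\tfrac12a^2\le0.\tag{7}$$

We show that $\bar x$ has the asserted behavior, that it moves slowly, and that $x$ tracks it. The constant $c$ may change from line to line.

In case (i), put $R=1+\|\bar x-x^*\|$ and $\delta_t=\delta(\sqrt\mu)$. Concavity gives $\delta(\|A\bar x-b\|)\le(1+a)\delta_t$. By (4), (7) and Young's inequality,

$$\tfrac\varepsilon2(\|\bar x\|^2-\|x^*\|^2)+\tfrac14a^2\le R\delta_t+R^2\delta_t^2=o(\varepsilon)R^2.$$

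Hence $\limsup\|\bar x\|\le\|x^*\|$, and $a$ is bounded for large $t$.

In case (ii), the closed convex function $\Phi=\max\{F-p^*,\|A\cdot-b\|\}$ has a nonempty bounded sublevel set, so it grows at least linearly. An affine minorant of $F$ and (7) give $a^2\le c(1+\|\bar x\|)$, and hence $\Phi(\bar x)\le c(1+\|\bar x\|)^{1/2}$. Again $\bar x$ and $a$ are bounded.

In both cases $A\bar x-b\to0$ and $\limsup F(\bar x)\le p^*$. All cluster points of $\bar x$ therefore lie in $X^*$, and in case (i) they equal $x^*$.

Next, let $\Delta$ denote the increment from $t$ to $t'$. Monotonicity and (6) give

$$\langle\Delta(\varepsilon\bar x),\Delta\bar x\rangle+\langle\Delta(\mu\bar\lambda),\Delta\bar\lambda\rangle\le0.$$

By the Cauchy–Schwarz inequality,

$$\varepsilon(t')\|\Delta\bar x\|^2+\mu(t')\|\Delta\bar\lambda\|^2\le\frac{(\Delta\varepsilon)^2}{\varepsilon(t')}\|\bar x(t)\|^2+\frac{(\Delta\mu)^2}{\mu(t')}\|\bar\lambda(t)\|^2.$$

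So $(\bar x,\bar\lambda)$ is locally Lipschitz, and almost everywhere

$$\|\dot{\bar x}\|^2+\|\dot{\bar\lambda}\|^2\le\frac{\varepsilon\|\bar x\|^2+a^2}{4t^2\mu}\le ct^{-3/2}.\tag{8}$$

Finally, put $f_t=f+\frac{\varepsilon(t)}2\|\cdot\|^2$ and define

$$G=\nabla f_t(x)-\nabla f_t(\bar x),\qquad B=f_t(x)-f_t(\bar x)-\langle\nabla f_t(\bar x),x-\bar x\rangle,$$

$$V=B+\tfrac12\|x-\bar x\|^2+\tfrac12\|\lambda-\bar\lambda\|^2.$$

By (1), (5a), (6) and monotonicity of $\partial g$,

$$\langle\dot x+G+A^{\rm T}(\lambda-\bar\lambda),\ \dot x+x-\bar x\rangle\le0.$$

Equation (5b) gives $A(\dot x+x-\bar x)=\dot\lambda+\mu(\lambda-\bar\lambda)$. Strong convexity gives $\langle G,x-\bar x\rangle\ge B+\frac\varepsilon2\|x-\bar x\|^2$. Therefore

$$\langle\dot x,G+x-\bar x\rangle+\langle\dot\lambda,\lambda-\bar\lambda\rangle\le-\mu V.$$

The remaining terms of $\dot V$ are

$$\tfrac{\dot\varepsilon}2\|x-\bar x\|^2-\langle(\nabla^2f_t(\bar x)+I)\dot{\bar x},x-\bar x\rangle-\langle\dot{\bar\lambda},\lambda-\bar\lambda\rangle.$$

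Their sum is at most $ct^{-3/4}\sqrt V$, by (8) and boundedness of $\bar x$. Hence $\dot V\le-\frac12t^{-1/2}V+c/t$ almost everywhere, which excludes finite escape. Multiplying by $e^{\sqrt t}$ and integrating gives $V=O(t^{-1/2})$, so $x-\bar x\to0$. ■

*Corollary 3.1:* The flow (5) satisfies $x(t)\to x^*$ in each of the following situations.

(i) The problem is solvable, $\delta=O(\bar\omega)$ for a modulus $\bar\omega$, and $\varepsilon(t)=(\bar\omega(t^{-1/4})/\bar\omega(1))^{1/2}$.

(ii) The schedule is $\varepsilon(t)=2/(2+\log t)$. The problem is solvable and has a multiplier, or has semialgebraic $f$ and $g$, or lies in $\mathcal Q(M)$ for a quasianalytic class.

(iii) The problem is solvable and definable in $\mathbb R_{\rm an,exp}$, and $\varepsilon$ is a suitable schedule independent of the problem.

*Proof:* The functions in (i) and (ii) are schedules. In (i), $\delta(t^{-1/4})=O(\varepsilon^2)$. In (ii), $\delta=O(s^a)$ for some $a>0$ by Lemmas 3.1 and 2.3, since $\delta$ is defined from the data on a compact set. Theorem 3.1(i) applies in both cases. Part (iii) follows from (i) and Lemmas 2.1 and 2.3. ■

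*Remark 3.3:* Part (ii) covers every solvable semidefinite program, including those with a duality gap or an unbounded solution set. The regularization decays slowly, and we make no claim that (5) is fast. ♦

## IV. Limits of Algorithm Design

### A. Test Problems

Write $x=(u,w,r)\in\mathbb R^d\times\mathbb R\times\mathbb R$ and $\pi x=(u,w)$. For a convex function $h:\mathbb R^{d+1}\to[0,\infty)$ with zero set $Z(h)$, the *test problem* $P_h$ is

$$\min\ u_2+I_{\operatorname{epi}h}(x),\qquad r=0.\tag{9}$$

Its feasible set is $Z(h)\times\{0\}$, and $y_k$ is the projection of $v_k$ onto $\operatorname{epi}h$. Call $\pi v_k$ and $\pi y_k$ the *contact points* of step $k$. We strengthen the oracle by also returning the germs of $h$ at these points.

The construction uses the coordinate $w$ to keep the contact points away from $Z(h)$. This leaves us free to shrink $Z(h)$ later. Ever smaller changes will move the minimizers back and forth by a fixed distance.

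For $|\theta|\le1/3$, define three families of closed convex sets:

$$C_1(\theta)=\{u\in\mathbb R^2:|u_1|\le1,\ -\theta u_1-2|\theta|\le u_2\le1\},$$

$$C_2(\theta)=\{u\in\mathbb R^3:|u_1|\le1,\ u_3\ge1,\ (u_1^2/u_3-|\theta|)_+-\theta u_1-2|\theta|\le u_2\le1\},$$

$$C_3(\theta)=\{u\in\mathbb R^2:u_1\ge0,\ \max\{-1,-|\theta|u_1\}\le u_2\le1\}.$$

In each family, $C(0)\subset C(\theta')\subset C(\theta)$ whenever $|\theta'|\le|\theta|/3$. For the first two this follows from $-3|\theta|\le-\theta u_1-2|\theta|\le-|\theta|$. A nested sequence with parameters tending to zero has intersection $C(0)$. Raising $u_2$ to $1$ shows that each point of $C(\theta)$ is within distance $2$ of $C(0)$. Minimizing $u_2$ gives the following.

| Family | $\theta\ne0$ | $\theta=0$ |
|---|---|---|
| $C_1$ | value $-3\lvert\theta\rvert$, with $u_1=\operatorname{sign}\theta$ | value $0$, with any $u_1\in[-1,1]$ |
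| $C_2$ | value $-3\lvert\theta\rvert$, with $u_1=\operatorname{sign}\theta$ | value $0$, with $u_1=0$ |
| $C_3$ | value $-1$ | value $0$ |

All these minima are attained.

Fix one family. A *cell* is a set $C(\theta)\times J$, where $J\subset[0,1]$ is a compact interval of positive length. We use two classes of nonnegative convex functions whose zero sets are cells.

- For a cell $Z=C\times J$, let $e_Z(u,w)=\operatorname{dist}(u,C)+\psi(\operatorname{dist}(w,J))$, where $\psi(a)=\sqrt{1+a^2}-1$. The class $\mathcal H_0$ consists of those $h$ such that $h\ge c\,e_{Z(h)}$ for some $c>0$, and all subgradients of $h$ on $Z(h)$ have zero $w$-component. For this class, $\|\cdot\|_j$ is the supremum norm on the ball of radius $j$.
- For the family $C_1$ and a sequence $M$ violating (2), the class $\mathcal H_M$ consists of those $h\in\mathcal E$ whose Hessian is positive definite outside $Z(h)$. The seminorms are those of Lemma 2.2. Here $\nabla h=0$ on $Z(h)$.

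Below, $\mathcal H$ denotes either class.

*Lemma 4.1:* Every cell is the zero set of a member of $\mathcal H$. Given $h\in\mathcal H$, $\rho>0$, an integer $k\ge0$ and a cell $Z'\subset Z(h)$, there is $h'\in\mathcal H$ such that $Z(h')=Z'$, $\|h'-h\|_{k+1}\le2^{-k}$, and

$$h'\ge h,\qquad h'=h\ \text{ on }\{z:\operatorname{dist}(z,Z(h))>\rho\}.\tag{10}$$

For $\mathcal H_0$ one can also ensure $h'\ge\eta e_{Z'}$, where $\eta\in(0,1]$ depends on $(k,h,\rho)$ but not on $Z'$.

*Proof:* Consider first $\mathcal H_0$, which contains every $e_Z$. Let $Z=Z(h)$ and $h\ge ce_Z$. Since $\psi$ is 1-Lipschitz, $e_{Z'}\le e_Z+3$ everywhere, and $e_Z\ge\psi(\rho)$ at distance more than $\rho$ from $Z$. Take

$$h'=\max\{h,\eta e_{Z'}\},\qquad\eta=\min\Big\{\frac{c}{1+3/\psi(\rho)},\ \frac{2^{-k}}3\Big\}.$$

Then (10) holds and $h'-h\le3\eta$. On $Z'$, the subdifferential of $h'$ is the convex hull of those of $h$ and $\eta e_{Z'}$. Hence $h'\in\mathcal H_0$.

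For $\mathcal H_M$, the cell $Z'$ is compact and convex, so it is a countable intersection of closed balls $\{\|z-z_i\|\le R_i\}$. Let

$$e(z)=\sum_ic_i\,\phi(\|z-z_i\|^2-R_i^2),$$

with $c_i>0$ so small that the $i$th term has $i$th seminorm at most $2^{-i}$. Each term is convex and has positive definite Hessian outside its ball. Thus $e\in\mathcal H_M$ and $Z(e)=Z'$.

Choose a cutoff $\chi\in\mathcal E$ that equals one on an open set $U\supset Z(h)$ and is supported within distance $\rho$ of $Z(h)$. Put $h'=h+\eta\chi e$. On $U$, its Hessian is positive semidefinite, and positive definite outside $Z'$. On the compact set $\operatorname{supp}\chi\setminus U$, the Hessian of $h$ is uniformly positive definite. So every sufficiently small $\eta>0$ works. ■

### B. The Adversary

Fix an algorithm and put $\beta=1/24$. A *position* is a triple $(k,h,\rho)$, with $h\in\mathcal H$ and $\rho>0$, such that the following event has probability at least $1-\beta(1-2^{-k})$:

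$$E:\quad\text{on }P_h,\text{ all contact points of the first }k\text{ steps are farther than }\rho\text{ from }Z(h).$$

Any triple $(0,h,1)$ is a position. A finite convex function $h'$ is *compatible* with the position if it satisfies (10).

*Lemma 4.2:* For seeds in $E$, all compatible functions give the same first $k$ answers and estimates, and the same query $v_{k+1}$.

*Proof:* Compare the runs on $P_h$ and $P_{h'}$ by induction. Suppose they have the same query $v_i$, where $i\le k$, and let $y_i$ be the answer on $P_h$. The two functions agree near both contact points, so their germs agree and $y_i\in\operatorname{epi}h'$. Since $\operatorname{epi}h'\subset\operatorname{epi}h$, the point $y_i$ is also the projection onto $\operatorname{epi}h'$. ■

*Lemma 4.3:* Let $(k,h,\rho)$ be a position with $Z(h)=C\times J$, and let $C'\subset C$ belong to the same family. Then there is a position $(k+1,h',\rho')$ with $\rho'\le\rho$, where $h'$ is given by Lemma 4.1 for a cell $C'\times J'$ with $J'\subset J$.

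*Proof:* Let $W$ be the $w$-coordinate of $v_{k+1}$ on $P_h$. The interval $J$ contains arbitrarily many disjoint compact intervals of positive length. So there is one, $J'$, with $\Pr(W\in J')\le\beta2^{-k-2}$. Take $h'$ from Lemma 4.1.

Consider the run on $P_{h'}$ for a seed in $E$ with $W\notin J'$. By Lemma 4.2, the contact points of the first $k$ steps lie outside $Z(h')$, and so does $\pi v_{k+1}$.

Suppose that $\pi y_{k+1}\in Z(h')$. The vector $v_{k+1}-y_{k+1}$ is normal to $\operatorname{epi}h'$. As $h'$ is finite, it is a nonnegative multiple of $(\zeta,-1)$ with $\zeta\in\partial h'(\pi y_{k+1})$. Its $w$-component is therefore zero. This gives $W\in J'$, a contradiction.

Thus, with probability at least $1-\beta(1-2^{-k})-\beta2^{-k-2}$, all contact points of the first $k+1$ steps avoid the closed set $Z(h')$. For small $\rho'$, requiring their distances to exceed $\rho'$ loses at most a further $\beta2^{-k-2}$. ■

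Call this passage a *move to $C'$*. Along any infinite sequence of moves, the functions increase and converge in every seminorm. Their limit is finite and convex, and its zero set is the intersection of their zero sets. It is compatible with every position in the sequence, because the cells and radii decrease. For $\mathcal H_M$, the limit lies in $\mathcal E\subset\mathcal C^M$.

Let $\xi_k$ be a real number reported by the algorithm at step $k$.

*Lemma 4.4:* (i) Let an infinite sequence of moves have limit $\tilde h$. Suppose that on $P_{\tilde h}$, with probability at least 3/4, $\xi_k$ tends to a given $\sigma\in\{-1,1\}$. Then every sufficiently late position $(k,h,\rho)$ in the sequence *forces $\sigma$*: on the test problem of every compatible function, $\Pr(\sigma\xi_k>1/2)\ge2/3$.

(ii) If an infinite sequence of moves has infinitely many positions forcing each sign, then on the test problem of its limit, $\xi_k$ diverges with probability at least 1/3.

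*Proof:* (i) By Fatou's lemma, $\Pr(\sigma\xi_k>1/2)\ge3/4-\beta$ on $P_{\tilde h}$ for large $k$. By Lemma 4.2, passing to another compatible function loses at most $\beta$. Finally, $3/4-2\beta=2/3$.

(ii) Choose indices $k_1<k_2<\cdots$ that force alternating signs. Each event $|\xi_{k_j}-\xi_{k_{j+1}}|>1$ has probability at least 1/3. Hence, with probability at least 1/3, infinitely many of them occur. ■

For the families $C_1$ and $C_2$, we apply this with $\xi_k$ the $u_1$-coordinate of $\hat x_k$. Start from a position with $k=0$ and cell $C(1/3)\times[0,1]$. Given integers $1=\ell_0<\ell_1<\ell_2<\cdots$, put $\theta_j=(-1)^j3^{-\ell_j}$. *Stage $j$*, for $j\ge1$, has two steps.

1) From the current position, make infinitely many moves to $C(\theta_j)$. Their limit defines a *trial problem*. It is solvable, and all its solutions have $u_1=(-1)^j$.
2) If the algorithm approaches the solution set of the trial problem, use Lemma 4.4(i) to select a position, after at least one of these moves, that forces $(-1)^j$. Discard the later moves and continue from that position.

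If every stage is completed, the retained moves have a limit $h_\infty$. Its zero set is $C(0)\times J_\infty$ with $J_\infty\ne\emptyset$. The *final problem* $P_{h_\infty}$ is solvable, and on it $\xi_k$ diverges with probability at least 1/3. So the algorithm does not solve it. For the family $C_2$, the algorithm does not approach its solution set either, because all solutions have $u_1=0$.

### C. Main Results

*Theorem 4.1:* For every algorithm there is a modulus $\bar\omega$ with the following property. For each modulus $\omega$ that is not $O(\bar\omega)$, there are

(i) a test problem in $\mathbb R^4$, with a nonempty compact feasible set, that the algorithm does not solve;

(ii) a solvable test problem in $\mathbb R^5$ on which the algorithm does not approach $X^*$.

Both have $\delta=O(\omega)$ and no duality gap. In particular, taking $\omega=\sqrt{\bar\omega}$, every algorithm fails on some solvable problem.

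*Proof:* Use $\mathcal H_0$, with the family $C_1$ for (i) and $C_2$ for (ii). It suffices to find a modulus for each part and add the two.

Fix all choices in the construction so that stages $1,\dots,j$ depend only on $\nu=(\ell_1,\dots,\ell_j)$. Let $\eta(\nu)$ be the constant of Lemma 4.1 for the position at the end of stage $j$, or for the initial position if $j=0$. This constant does not depend on $\ell_{j+1}$. From the first move of stage $j+1$ onward, every function and every limit is at least $\eta(\nu)\operatorname{dist}(u,C(\theta_{j+1}))$. On its epigraph, therefore,

$$|r|\le s\quad\Longrightarrow\quad u_2\ge-3|\theta_{j+1}|-s/\eta(\nu).\tag{11}$$

The trial problem of stage $j+1$ has optimal value $-3|\theta_{j+1}|$. By (11) it has $\delta=O(s)$, so it has a multiplier, and $\delta=O(\omega)$ for every modulus $\omega$. If the algorithm fails to approach the solution set of some trial problem, we are done. Otherwise the construction is defined for every $\nu$.

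For nonempty $\nu$, put $S(\nu)=3^{-\ell_j}\eta(\nu)$. For each $\nu$, including the empty one, define

$$\varphi_\nu(s)=\inf\{3^{-\ell}:\ell>\ell_j,\ s\le S(\nu,\ell)\}.$$

This is finite for small $s$ and tends to zero as $s\downarrow0$. There are countably many $\nu$, so Lemma 2.1 gives a modulus $\bar\omega$ with $\varphi_\nu=O(\bar\omega)$ for all of them.

Suppose $\omega$ is not $O(\bar\omega)$. For every $\nu$ there is then an $\ell>\ell_j$ with $3^{-\ell}\le\omega(S(\nu,\ell))$. Otherwise monotonicity would give $\omega\le\varphi_\nu$. We can therefore choose $\ell_1,\ell_2,\dots$ successively so that

$$|\theta_j|\le\omega(S_j),\qquad S_j=S(\ell_1,\dots,\ell_j).$$

The algorithm fails on the resulting final problem, whose optimal value is zero. It remains to bound its sensitivity.

Since $S_j\to0$, each $s\in(0,S_1]$ satisfies $S_{j+1}<s\le S_j$ for some $j\ge1$. By (11) and concavity, every point of $\operatorname{epi}h_\infty$ with $|r|\le s$ satisfies

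$$-u_2\le3|\theta_{j+1}|+\frac{s|\theta_j|}{S_j}\le3\omega(S_{j+1})+s\,\frac{\omega(S_j)}{S_j}\le4\omega(s).$$

Thus $\delta=O(\omega)$. This bound places no restriction on $\|x\|$. Hence the optimal value is lower semicontinuous at $b=0$ as a function of $b$, which means that there is no duality gap. ■

The first criterion says which sensitivity assumptions can replace Slater's condition.

*Theorem 4.2:* For a nonempty set $\Omega$ of moduli, the following are equivalent.

(i) Some algorithm approaches $X^*$ on every problem in $\mathcal P(\Omega)$.

(ii) Some algorithm solves every problem in $\mathcal P(\Omega)$ with $q=4$, linear $f$, one equation and a compact feasible set.

(iii) For some schedule, (5) satisfies $x(t)\to x^*$ from every initial state on every problem in $\mathcal P(\Omega)$.

(iv) There is a modulus $\bar\omega$ such that $\omega=O(\bar\omega)$ for every $\omega\in\Omega$.

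*Proof:* Corollary 3.1(i) shows that (iv) implies (iii). By Remark 3.2, (iii) implies (i) and (ii). By Theorem 4.1, each of (i) and (ii) implies (iv). ■

The second criterion says how much regularity of the data can replace it.

*Theorem 4.3:* Some algorithm solves every problem in $\mathcal Q(M)$ if and only if $\mathcal C^M$ is quasianalytic. If it is, (5) with $\varepsilon(t)=2/(2+\log t)$ does so. If it is not, every algorithm fails to solve some test problem in $\mathbb R^4$ with $h\in\mathcal C^M$ and a nonempty compact feasible set.

*Proof:* Sufficiency follows from Corollary 3.1(ii) and Remark 3.2. If (2) fails, run the stages with the class $\mathcal H_M$, the family $C_1$ and $\ell_j=j+1$. The trial problems and the final problem all lie in $\mathcal Q(M)$, with the single constraint function $H_1=h(u,w)-r$. The algorithm fails on one of them. ■

*Remark 4.1:* The lower bound allows queries for the germ of $h$ at any point. It therefore applies to the program $\min\{u_2:h(u,w)\le0\}$ in $\mathbb R^3$, which is also the bilevel problem of minimizing $u_2$ over $\arg\min h$. No method based on derivatives of any order converges on all such problems with convex $C^\infty$ functions $h$ and nonempty compact feasible sets. ♦

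*Remark 4.2:* By Theorem 3.1(ii), a bounded solution set can always be approached, and a unique solution can always be found in the limit. So Theorem 4.1(i) would be false for problems with unique solutions, and Theorem 4.1(ii) would be false for problems with bounded solution sets. ♦

When duality gaps are allowed, the optimal value is out of reach as well.

*Theorem 4.4:* No algorithm reports numbers $\hat p_k$ that converge to $p^*$ with probability at least 3/4 on every solvable test problem in $\mathbb R^4$.

*Proof:* Suppose one does. Use $\mathcal H_0$, the family $C_3$ and $\xi_k=2\hat p_k+1$. Consider a position with set $C_3(\theta)$, where $\theta\ne0$. Infinitely many moves to $C_3(\theta)$ give a solvable problem with value $-1$. Successive moves to $C_3(\theta/3),C_3(\theta/9),\dots$ give one with value $0$.

By Lemma 4.4(i), we can therefore reach a later position forcing either sign, again with a nonzero parameter. Alternate the two signs indefinitely. The parameters tend to zero, so the limit problem is solvable. On it, Lemma 4.4(ii) contradicts the assumption. ■

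### D. Smooth Algorithms With Full Knowledge

For smooth algorithms, the obstruction does not depend on limited access to $g$. Let $\mathbb S\subset\mathbb R^2$ be the unit circle, and let $D_j\subset\mathbb S$ be the set of primitive $2^j$th roots of unity. Let $K\subset\mathbb R^4$ be the convex hull of the compact set

$$\{(\pm1,0,\zeta):\zeta\in\mathbb S\}\ \cup\ \bigcup_{j\ge1}\{((-1)^j,-2^{-j},\zeta):\zeta\in D_j\}.$$

For every $b\in\mathbb S$, the following problem is solvable:

$$\min\ u_2+I_K(u_1,u_2,\zeta),\qquad\zeta=b.\tag{12}$$

*Theorem 4.5:* Let $x(t;b)\in\mathbb R^4$ be continuous in $b\in\mathbb S$ for each $t$, in discrete or continuous time. Then for some $b$, $x(t;b)$ does not converge to a solution of (12) as $t\to\infty$.

*Proof:* Each $b$ is an extreme point of the unit disk. So the feasible set is the convex hull of the generating points with $\zeta=b$. For $b\in D_j$, the unique solution has $u_1=(-1)^j$.

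Suppose convergence holds for all $b$. For each integer $N$ and each sign, consider

$$\{b\in\mathbb S:\pm u_1(t;b)>1/2\text{ for some }t\ge N\}.$$

This set is open. It contains all $D_j$ of one parity, so it is dense. By Baire's theorem, some $b$ lies in all these sets. For that $b$, $u_1(t;b)$ diverges, a contradiction. ■

*Remark 4.3:* This covers every forward complete flow with a fixed initial state, a continuous output map, and a vector field that is locally Lipschitz in time, state and $b$. The flow may have any finite dimension and may be designed for this particular $K$. ♦

## V. Application to Distributed Optimization

Let $n\ge2$ agents communicate over a connected undirected graph with weights $a_{i,j}$ and Laplacian $L_n$. Agent $i$ holds functions $f^i$ and $g^i$ on $\mathbb R^q$ of the kinds in (3). The agents wish to solve

$$\min\sum_{i=1}^nf^i(x_i)+g^i(x_i),\qquad x_1=\dots=x_n.\tag{13}$$

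This is (3) with $A=L_n\otimes I$ and $b=0$. The flow (5) becomes

$$\dot x_i=\operatorname{prox}_{g^i}\Big[(1-\varepsilon(t))x_i-\nabla f^i(x_i)-\sum_ja_{i,j}(\lambda_i-\lambda_j)\Big]-x_i,\tag{14a}$$

$$\dot\lambda_i=\sum_ja_{i,j}(x_i+\dot x_i-x_j-\dot x_j)-t^{-1/2}\lambda_i.\tag{14b}$$

It uses the same messages as the distributed flow of [1], together with a common clock.

*Corollary 5.1:* Fix such a graph.

(i) No algorithm, even a centralized one, solves every solvable instance of (13) with $q=4$, linear costs and closed convex local constraint sets.

(ii) Some algorithm solves all instances of (13) in $\mathcal P(\Omega)$ if and only if condition (iv) of Theorem 4.2 holds. In that case (14) does so with a suitable schedule.

(iii) With $\varepsilon(t)=2/(2+\log t)$, every $x_i(t)$ in (14) converges to the least-norm minimizer of $\sum_i(f^i+g^i)$ on every solvable semialgebraic instance.

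*Proof:* The positive statements follow from Corollary 3.1. For the negative ones, embed a test problem as follows. Give agent 1 the cost $u_2$ and the set $\operatorname{epi}h$, give agent 2 the set $\{r=0\}$, and let all other functions vanish. One query to the test problem answers a query to (13). An algorithm that solves this instance of (13) thus solves the test problem, through the estimate of agent 1.

Connectivity gives $\|x_1-x_2\|\le c\|Ax\|$. The sensitivity of the network problem is therefore at most $\delta(cs)\le(1+c)\delta(s)$, where $\delta$ is that of the test problem. Theorem 4.1(i) applies. ■

*Remark 5.1:* If the $g^i$ may be indicator functions, as in [1, Remark 4.1], then Assumption 4.1 of [1] needs an additional hypothesis. By part (i), no change of algorithm within Definition 3.1 removes this need. ♦

## VI. Conclusion

With proximal and local information, convexity and the existence of a solution do not suffice for any one algorithm to converge on all problems. For classes defined by sensitivity bounds, convergence is possible exactly when the bounds share a majorant, however slowly it vanishes. For Denjoy–Carleman data, it is possible exactly under quasianalyticity. A regularized proximal flow with derivative feedback attains both limits. How fast an algorithm can be on problems with multipliers, while still converging on these larger classes, is not determined here.
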